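\documentclass{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\title{Global Convergence of EM in Bayesian Networks with Latent Root Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We study the EM algorithm in categorical Bayesian networks whose latent variables are roots, under the condition that the manifest variables of each c-component share a latent parent. This covers latent class models and all quasi-Markovian graphs. We prove that, for every dataset, (i) the unmodified algorithm, started at random with $k$ states for each shared parent, converges to the global maximum of the likelihood, except with probability exponentially small in $k$; and that (ii) it does so at a rate independent of $k$. No assumption of separation, identifiability or goodness of fit is needed. The exponential order is optimal, and the conclusion fails for a network with two roots that violates the condition.
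\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The parameters of a Bayesian network with latent variables are usually learnt by the EM algorithm \cite{dlr}. Its general theory only promises stationary points \cite{wu}, and suboptimal ones already occur with one latent and two manifest variables \cite{krs}. When the latent variables are roots, Zaffalon and Antonucci \cite{za} give a closed-form upper bound $\lambda^*$ on the log-likelihood, by which a successful run can be recognised after the fact. This leaves open whether a run will succeed. Experiments on several latent variable models suggest that enlarging the latent part helps \cite{buhai}. We prove that, if the manifest variables of each c-component have a common latent parent with sufficiently many states, randomly initialised EM converges to the exact global maximum with overwhelming probability (Thm.~\ref{th:main}). In particular, it converges to $\lambda^*$ whenever that value is attainable. To our knowledge, this is new even for the latent class, or naive Bayes, model.

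Global convergence is classical for mixtures whose components are fixed, as the log-likelihood is then concave in the weights \cite{ct}. This is the situation of the causal EM scheme of \cite{zachz} on quasi-Markovian graphs, where the conditional distributions are deterministic and given. When the components are learnt too, the strongest results concern Gaussian mixtures, with data generated by the model: two components \cite{xhm}, one dimension \cite{bb}, or separated components and a gradient variant of EM \cite{zhou}. With three or more Gaussians of fixed equal weights, random starts can fail \cite{jin}.

The closest argument to ours is that of Chizat and Bach \cite{cb} for gradient flows with infinitely many components, which has a counterpart for Gaussian mixtures in \cite{ywr}. We borrow their idea that, near a suboptimal limit, the weight of some components would grow without bound. These results assume that the flow converges. Our main step proves the convergence needed for EM, by means of a \L{}ojasiewicz inequality whose constants do not depend on the number of latent states.

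In Sect.~\ref{sec:bn} we write EM in a form that allows a root to have any number of states. Sect.~\ref{sec:est} gives the estimates that are uniform in that number, and Sect.~\ref{sec:conv} derives global convergence from them. Two examples in Sect.~\ref{sec:lim} delimit the result. Sect.~\ref{sec:conc} lists what remains open.

\section{Widening Root Variables in Bayesian Networks}\label{sec:bn}
All variables are categorical, and $\Omega_X$ is the set of states of $X$. A \emph{Bayesian network} (BN) over a directed acyclic graph $\mathcal{G}$ has a \emph{conditional probability table} (CPT) for each variable. The CPT contains one \emph{probability mass function} (PMF), called a \emph{column}, for each joint state of the parents. We write $\theta$ for the collection of the CPTs and $P_\theta$ for their product. The latent variables $\bm{Y}$ are roots of $\mathcal{G}$, and the other variables $\bm{Z}$ are manifest. A dataset $\mathcal{D}$ of $N$ records, with counts $n(\bm{z})$, has log-likelihood
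\[
l(\theta):=\sum_{\bm{z}\in\mathcal{S}}n(\bm{z})\log P_\theta(\bm{z})\,,
\]
where $\mathcal{S}$ is the set of distinct records. Put $p_{\bm{z}}:=n(\bm{z})/N$. Let $l^*$ be the supremum of $l$ over all BNs with graph $\mathcal{G}$ and \emph{all} finite cardinalities of the latent variables.

The marginal $P_\theta(\bm{Z})$ factorises as a BN without latent variables \cite{tian}, whose maximum log-likelihood $\lambda^*$ is obtained from relative frequencies. By \cite[Thm.~1]{za}, $l(\theta)\le\lambda^*$, with equality exactly when the factors computed from $\theta$ agree with those frequencies. In that case $\mathcal{D}$ is said to be \emph{compatible} with the BN, and $l^*=\lambda^*$.

Link two manifest variables if they have a common latent parent. The resulting connected classes are the \emph{c-components}, and the roots of a c-component are the latent parents of its members. Both $P_\theta(\bm{z})$ and $P_\theta(\bm{y}|\bm{z})$ factorise over the c-components. Hence $l/N$ is a sum of one term for each c-component, and EM acts on these terms separately. A c-component without roots is a single variable, whose CPT is optimal after one step.

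Call a root a \emph{hub} if it is a parent of every member of its c-component. Until the end of Sect.~\ref{sec:conv}, we assume that \emph{every c-component with roots has a hub}, and we select one hub for each. The arcs between manifest variables are unrestricted. The assumption holds for \emph{quasi-Markovian} graphs, in which no variable has two latent parents \cite{zachz}. Examples are latent class models, mixtures of BNs with a common graph, and the instrumental and front-door graphs.

Fix a c-component $\bm{C}$ with hub $Y$. Let $\bm{H}$ denote its other roots, if any, $\sigma_U$ the PMF of $U\in\bm{H}$, and $\sigma(\bm{h})$ the product of these PMFs. A \emph{slice} $\vartheta$ consists of the columns of the CPTs of $\bm{C}$ that correspond to one state of $Y$. Its entries are $\vartheta_{c,a}$, where $c$ is a column and $a$ a state. For $x=(\bm{z},\bm{h})\in\mathcal{X}:=\mathcal{S}\times\Omega_{\bm{H}}$, let $f_x(\vartheta)$ be the product of the $|\bm{C}|$ entries consistent with $x$; we say that $x$ \emph{uses} them. Columns in which no entry is used play no role and are discarded. The slices form a product of simplices $\Theta$, whose vertices are the \emph{deterministic} slices.

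If $Y$ has $k$ states, with probabilities $\pi_j$ and slices $\vartheta^j$, we represent them by the measure $\mu:=\sum_j\pi_j\delta_{\vartheta^j}$. More generally, a \emph{configuration} is a pair $(\mu,\sigma)$, with $\mu$ any probability measure on $\Theta$ and $\sigma$ positive. Define
\begin{equation}\label{eq:L}
m_x:=\int f_x\,d\mu\,,\qquad q_{\bm{z}}:=\sum_{\bm{h}}\sigma(\bm{h})\,m_{(\bm{z},\bm{h})}\,,\qquad L:=\sum_{\bm{z}\in\mathcal{S}}p_{\bm{z}}\log q_{\bm{z}}\,.
\end{equation}
Thus $L\le0$ is the term of $l/N$ due to $\bm{C}$. Let $L^*$ be its supremum over all finite cardinalities of the roots of $\bm{C}$, so that $l^*/N$ is the sum of these suprema. By Carath\'eodory's theorem the vector $(m_x)$ can always be obtained from a finitely supported measure, so $L\le L^*$ for every configuration. When $L>-\infty$, put
\begin{equation}\label{eq:W}
W_x:=\frac{p_{\bm{z}}\,\sigma(\bm{h})}{q_{\bm{z}}}\,,\qquad
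\Phi(\vartheta):=\sum_{x\in\mathcal{X}}W_xf_x(\vartheta)\,,\qquad
\Phi_{c,a}:=\frac{\partial\Phi}{\partial\vartheta_{c,a}}\,,\qquad
\Phi_c:=\sum_a\vartheta_{c,a}\Phi_{c,a}\,.
\end{equation}
Note that $\int\Phi\,d\mu=1$, and that $\vartheta_{c,a}\Phi_{c,a}$ is the sum of $W_xf_x$ over the $x$ that use $(c,a)$.

The E-step assigns the expected relative frequency $\pi_jW_xf_x(\vartheta^j)$ to the joint state $(x,j)$, and the M-step normalises these frequencies. One iteration therefore multiplies the weight of each slice $\vartheta$ by $\Phi(\vartheta)$ and moves the slice to a point $T\vartheta$:
\begin{equation}\label{eq:em}
(T\vartheta)_{c,a}:=\frac{\vartheta_{c,a}\Phi_{c,a}(\vartheta)}{\Phi_c(\vartheta)}\,,\qquad
\int g\,d\mu^+:=\int g(T\vartheta)\,\Phi(\vartheta)\,d\mu\,,\qquad
\sigma_U^+(u):=\sum_{x:\,h_U=u}W_xm_x\,,
\end{equation}
for all bounded measurable $g$. Call a slice \emph{proper} if all the $f_x(\vartheta)$ are positive, and a configuration proper if $\mu$ is concentrated on proper slices. Eq.~\eqref{eq:em} is well defined on proper slices and configurations, and it preserves properness. We take it as the definition of EM for arbitrary $\mu$.

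The following is a version of Lindsay's gradient bound for mixtures \cite{lindsay}.

\begin{proposition}\label{prop:gap}
If $L>-\infty$, then $L^*-L\le\log\max\{\Phi(v):v\text{ is a deterministic slice}\}$.
\end{proposition}
\begin{proof}
Let $(\mu',\sigma')$ be a competitor, with any cardinalities for $\bm{H}$. By Jensen's inequality,
\[
L'-L\le\log\sum_{\bm{z}}\frac{p_{\bm{z}}q'_{\bm{z}}}{q_{\bm{z}}}
=\log\sum_{\bm{h}'}\sigma'(\bm{h}')\int\sum_{\bm{z}}\frac{p_{\bm{z}}}{q_{\bm{z}}}f_{(\bm{z},\bm{h}')}(\vartheta')\,d\mu'(\vartheta')\,.
\]
The integrand equals $\Phi(\vartheta)$, where $\vartheta$ is the slice that has, for every state of $\bm{H}$, the columns that $\vartheta'$ has for $\bm{h}'$. As $\Phi$ is affine in each column, its maximum over $\Theta$ is attained at a vertex.
\end{proof}

\section{Uniform Likelihood Estimates}\label{sec:est}
Fix $b<L^*$. In this section, $K$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $b$, $p$, the graph, and the cardinalities of the variables other than the hub. In particular, they do not depend on $\mu$.

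For a configuration with $L>-\infty$ and a function $g(r,s)$, write
\[
\langle g\rangle:=\int\Big[g(\Phi,1)+\sum_{c,a}\vartheta_{c,a}\,g(\Phi_{c,a},\Phi_c)\Big]d\mu
+\sum_{U\in\bm{H}}\sum_u\sigma_U(u)\,g\Big(\frac{\sigma_U^+(u)}{\sigma_U(u)},1\Big)\,.
\]
This is integration against a positive measure of total mass at most $K$, and $\langle r-s\rangle=0$. We measure how far a configuration is from being fixed by EM through its \emph{residual}
\[
R:=\langle(r-s)^2\rangle\,.
\]
Part (i) of the next result is the Baum--Eagon inequality \cite{be}.

\begin{proposition}\label{prop:step}
Consider one EM step from a proper configuration with $L\ge b$, and let $\Delta:=L^+-L$. Then:
\begin{enumerate}[(i)]
\item $\Phi(T\vartheta)\ge\Phi(\vartheta)$ for every proper slice $\vartheta$;
\item $R\le K\Delta$;
\item $\|W^+-W\|_1\le K\sqrt{\Delta}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Writing $\KL$ for the Kullback--Leibler divergence, Jensen's inequality gives
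\[
\Phi(\vartheta)\log\frac{\Phi(T\vartheta)}{\Phi(\vartheta)}
\ge\sum_xW_xf_x(\vartheta)\log\frac{f_x(T\vartheta)}{f_x(\vartheta)}
=\sum_c\Phi_c(\vartheta)\,\KL\big((T\vartheta)_c\,\|\,\vartheta_c\big)\ge0\,,
\]
which is (i).

Since $q_{\bm{z}}\le1$ for all $\bm{z}$, the assumption $L\ge b$ implies $q_{\bm{z}}\ge e^{b/p_{\bm{z}}}$. All the arguments $r,s$ appearing in $\langle\cdot\rangle$ are thus at most $\sum_{\bm{z}}p_{\bm{z}}/q_{\bm{z}}\le K$. Put
\[
\rho_x(\vartheta):=\Phi(\vartheta)\,\frac{f_x(T\vartheta)}{f_x(\vartheta)}\,\frac{\sigma^+(\bm{h})}{\sigma(\bm{h})}\,.
\]
The ratio $q^+_{\bm{z}}/q_{\bm{z}}$ is the mean of $\rho_x(\vartheta)$ under the probability measure $\sigma(\bm{h})f_x\,d\mu/q_{\bm{z}}$ on the pairs $(\bm{h},\vartheta)$. Therefore
\begin{equation}\label{eq:jensen}
p_{\bm{z}}\log\frac{q^+_{\bm{z}}}{q_{\bm{z}}}\ge\sum_{\bm{h}}\int W_xf_x\log\rho_x\,d\mu\,.
\end{equation}
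Now $\log\rho_x$ is the sum of $\log\Phi$, of $\log(\Phi_{c,a}/\Phi_c)$ over the entries used by $x$, and of $\log(\sigma_U^+(h_U)/\sigma_U(h_U))$ over $U\in\bm{H}$. Summing Eq.~\eqref{eq:jensen} over $\bm{z}$ and collecting these terms, we obtain
\[
\Delta\ge\langle r\log(r/s)\rangle=\langle r\log(r/s)-r+s\rangle\ge\frac{R}{2K}\,.
\]
The last step holds because $r\mapsto r\log(r/s)-r+s$ vanishes with its first derivative at $r=s$, and has second derivative $1/r\ge1/K$. This proves (ii).

For (iii), write $[y]_-:=\max\{-y,0\}$. Take negative parts in Eq.~\eqref{eq:jensen}, use their subadditivity, and collect the terms in the same way:
\[
\sum_{\bm{z}}p_{\bm{z}}\Big[\log\frac{q^+_{\bm{z}}}{q_{\bm{z}}}\Big]_-
\le\langle r\,[\log(r/s)]_-\rangle\le\langle|r-s|\rangle\le K\sqrt{R}\,.
\]
The corresponding sum of positive parts exceeds the left-hand side by $\Delta$, and $0\le\Delta\le-b$. By (ii), it follows that $|\log q^+_{\bm{z}}-\log q_{\bm{z}}|\le K\sqrt\Delta$ for all $\bm{z}$. We also have $\|\sigma_U^+-\sigma_U\|_1\le\langle|r-s|\rangle\le K\sqrt\Delta$. As $q$ and $q^+$ are bounded away from zero, (iii) follows from Eq.~\eqref{eq:W}.
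\end{proof}

Prop.~\ref{prop:step} shows that the increments of $W$ along a run are square-summable. We need them to be summable. The usual tool is the gradient inequality of \L{}ojasiewicz \cite{loj,ama}: if $F$ is real analytic near a point $\omega$ of a Euclidean space, there are $\kappa>0$ and $\gamma\in(1,2)$ such that
\begin{equation}\label{eq:loj}
\|\nabla F\|^2\ge\kappa\,|F-F(\omega)|^\gamma
\end{equation}
near $\omega$. By using charts, the same holds on an analytic Riemannian manifold. This is a finite-dimensional statement, and applying it separately for each $k$ would give constants depending on $k$. We avoid this by compressing $\mu$ in a way that preserves both the likelihood and the residual.

\begin{proposition}\label{prop:loj}
There are a finite set $\Lambda\subset\mathbb{R}$ containing $L^*$, and constants $\kappa>0$ and $\gamma\in(1,2)$, such that every configuration with $L\ge b$ satisfies
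\[
R\ge\kappa\,\mathrm{dist}(L,\Lambda)^\gamma\,.
\]
\end{proposition}
\begin{proof}
Take such a configuration $(\mu,\sigma)$. With its vector $W$ held fixed, define the continuous function
\[
e(\vartheta):=(\Phi-1)^2+\sum_{c,a}\vartheta_{c,a}(\Phi_{c,a}-\Phi_c)^2\,.
\]
The $\mu$-mean of the map $\vartheta\mapsto((f_x(\vartheta))_x,e(\vartheta))$ lies in the convex hull of its compact image in $\mathbb{R}^{|\mathcal{X}|+1}$. By Carath\'eodory's theorem, some probability measure $\tilde\mu$ with at most $k_0:=|\mathcal{X}|+2$ atoms gives the same mean. The configuration $(\tilde\mu,\sigma)$ has the same $m$, and hence the same $L$, $W$ and $\sigma^+$. Its function $e$ is then the same as well, and so is its residual. It thus suffices to consider $\mu=\sum_{j=1}^{k_0}\pi_j\delta_{\vartheta^j}$, with zero weights and improper slices allowed.

Substitute $\pi_j=\xi_j^2$, $\vartheta^j_{c,a}=\eta_{j,c,a}^2$ and $\sigma_U(u)=\zeta_{U,u}^2$. The new variables range over a fixed product of unit spheres. On this manifold $L$ becomes a function $F$ that is analytic wherever it is finite, and the set $\{F\ge b\}$ is compact. Projecting the Euclidean gradient onto the tangent spaces of the spheres, we find that the components of $\nabla F$ are
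\[
2\xi_j\big(\Phi(\vartheta^j)-1\big)\,,\qquad
2\pi_j\eta_{j,c,a}\big(\Phi_{c,a}(\vartheta^j)-\Phi_c(\vartheta^j)\big)\,,\qquad
2\zeta_{U,u}\Big(\frac{\sigma_U^+(u)}{\sigma_U(u)}-1\Big)\,.
\]
Since $\pi_j^2\le\pi_j$, this gives $\|\nabla F\|^2\le4R$.

Cover $\{F\ge b\}$ by finitely many neighbourhoods on which Eq.~\eqref{eq:loj} holds and $|F-F(\omega)|\le1$. Let $\Lambda$ consist of $L^*$ and the values $F(\omega)$ at their centres. The claim follows by taking the largest exponent and a quarter of the smallest constant.
\end{proof}

\section{Global Convergence}\label{sec:conv}
We first treat a hub with infinitely many states. A subscript $t$ denotes the value of a quantity after $t$ iterations. A proper starting slice $\vartheta_0$ follows the trajectory $\vartheta_{t+1}:=T_t\vartheta_t$, and Eq.~\eqref{eq:em} gives
\begin{equation}\label{eq:flow}
\int g\,d\mu_t=\int g(\vartheta_t)\,G_t(\vartheta_0)\,d\mu_0(\vartheta_0)\,,\qquad
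G_t(\vartheta_0):=\prod_{i<t}\Phi_i(\vartheta_i)>0\,.
\end{equation}

\begin{theorem}\label{th:inf}
Let $(\mu_0,\sigma_0)$ be a proper configuration such that every deterministic slice belongs to the support of $\mu_0$. Then $L_t\to L^*$.
\end{theorem}
\begin{proof}
We begin by showing that
\begin{equation}\label{eq:bv}
\sum_t\|W_{t+1}-W_t\|_1<\infty\,.
\end{equation}
Apply Sect.~\ref{sec:est} with $b:=L_0-1$. The sequence $L_t$ increases to a limit $L_\infty$, and Props.~\ref{prop:step} and~\ref{prop:loj} give
\begin{equation}\label{eq:gain}
\Delta_t:=L_{t+1}-L_t\ge\kappa\,\mathrm{dist}(L_t,\Lambda)^\gamma\,.
\end{equation}
Hence $L_\infty\in\Lambda$. For large $t$, the distance in Eq.~\eqref{eq:gain} is then $d_t:=L_\infty-L_t$. If $d_t=0$ for some $t$, all later increments vanish. Otherwise, the standard argument \cite{ama} gives, for large $t$,
\[
\sqrt{\Delta_t}\le\frac{d_t-d_{t+1}}{\sqrt{\kappa}\,d_t^{\gamma/2}}\le\frac{1}{\sqrt\kappa}\int_{d_{t+1}}^{d_t}y^{-\gamma/2}\,dy\,.
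\]
This is summable because $\gamma<2$, and Prop.~\ref{prop:step}(iii) yields Eq.~\eqref{eq:bv}. In particular, $\Phi_t$ converges uniformly to a function $\Phi_\infty$.

Suppose that $L_\infty<L^*$. By Prop.~\ref{prop:gap}, there is a deterministic slice $v$ with $\Phi_\infty(v)=1+4\varepsilon$ for some $\varepsilon>0$. Choose $\tau$ with $\sum_{t\ge\tau}\|W_{t+1}-W_t\|_1\le\varepsilon$, and let $\mathcal{X}_v:=\{x:f_x(v)=1\}$. Then
\begin{equation}\label{eq:vertex}
\sum_{x\in\mathcal{X}_v}W_{\tau,x}=\Phi_\tau(v)\ge1+3\varepsilon\,.
\end{equation}

The maps $T_t$ need not extend continuously to $v$, so we only follow the entries used by the elements of $\mathcal{X}_v$. Let $\psi(\vartheta)$ be the maximum of $1-\vartheta_{c,a}$ over these entries; thus $\psi(v)=0$. Consider any one iteration, a proper slice with $\psi(\vartheta)\le1/2$, and an entry $(c,a)$ used by $x\in\mathcal{X}_v$. We have $\Phi_c\ge W_xf_x\ge2^{-|\bm{C}|}W_x$, whence
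\[
1-(T\vartheta)_{c,a}=\sum_{a'\ne a}\frac{\vartheta_{c,a'}\Phi_{c,a'}}{\Phi_c}\le\frac{2^{|\bm{C}|}\,\|W\|_1}{\min_{x'}W_{x'}}\,\psi(\vartheta)\,.
\]
Applying this to the first $\tau$ iterations shows that $\psi(\vartheta_\tau)\to0$ as $\vartheta_0\to v$ through proper slices. By Eq.~\eqref{eq:vertex}, there is a neighbourhood $\mathcal{N}$ of $v$ such that $\Phi_\tau(\vartheta_\tau)\ge1+2\varepsilon$ for all proper $\vartheta_0\in\mathcal{N}$.

Since $0\le f_x\le1$, Prop.~\ref{prop:step}(i) gives
\[
\Phi_{t+1}(\vartheta_{t+1})\ge\Phi_t(\vartheta_{t+1})-\|W_{t+1}-W_t\|_1\ge\Phi_t(\vartheta_t)-\|W_{t+1}-W_t\|_1\,.
\]
Every trajectory starting from a proper slice of $\mathcal{N}$ therefore satisfies $\Phi_t(\vartheta_t)\ge1+\varepsilon$ for all $t\ge\tau$. Eq.~\eqref{eq:flow} with $g=1$ now implies
\[
1\ge(1+\varepsilon)^{t-\tau}\int_{\mathcal{N}}G_\tau\,d\mu_0
\]
for all $t\ge\tau$. The integral is positive because $v$ is in the support of $\mu_0$. Letting $t\to\infty$ gives a contradiction.
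\end{proof}

We now return to ordinary BNs. A \emph{random initialisation} is specified as follows for each c-component with roots.
\begin{enumerate}[(a)]
\item The slices $\vartheta^j$ are drawn independently from a law $\nu$. This law is concentrated on slices with positive entries and has every deterministic slice in its support.
\item The hub receives the PMF $\pi_j:=w_j/\sum_iw_i$. The $w_j$ are positive, independent and identically distributed, independent of the slices, and satisfy $E[e^{yw_1}]<\infty$ for some $y>0$.
\item The other roots, if any, start from fixed positive PMFs $\sigma_0$.
\end{enumerate}
These laws do not depend on the number of states of the hub. The remaining CPTs start from any positive values. Condition (a) holds for every law with a positive density, and so for independent Dirichlet columns. Taking $w_j=1$ gives equal weights. Taking $w_j$ exponential and $\nu$ uniform draws the hub PMF and all the columns of the slices uniformly from their simplices; we call this the \emph{uniform} initialisation.

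\begin{theorem}\label{th:main}
Assume that every c-component with roots has a hub. Fix a dataset $\mathcal{D}$, a random initialisation, and the cardinalities of all the variables other than the selected hubs. There are constants $K,\kappa>0$ and $\alpha>1$ with the following property. For every $k$, if each selected hub has at least $k$ states, then with probability at least $1-Ke^{-\kappa k}$ the EM iterates satisfy
\[
0\le l^*-l(\theta_t)\le K\,t^{-\alpha}\qquad\text{for all }t\ge1\,.
\]
On this event, $l(\theta_t)\to\lambda^*$ whenever $\mathcal{D}$ is compatible with some BN over $\mathcal{G}$.
\end{theorem}
\begin{proof}
By a union bound, it suffices to treat one c-component, whose hub has $k$ states. Take $\Lambda$ and $\gamma$ from Prop.~\ref{prop:loj} with $b:=L^*-1$. Choose $\delta\in(0,1)$ such that all the other points of $\Lambda$ are at distance more than $2\delta$ from $L^*$.

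Unprimed symbols refer to the run from $(\nu,\sigma_0)$, which is not random. Primed symbols refer to the actual run, which starts from $(\mu_0',\sigma_0)$ with $\mu'_0:=\sum_j\pi_j\delta_{\vartheta^j}$. By Thm.~\ref{th:inf}, there is $\tau$ such that $L_\tau>L^*-\delta/2$.

The functions $g_{t,x}(\vartheta_0):=f_x(\vartheta_t)G_t(\vartheta_0)$ are bounded and not random. By Eq.~\eqref{eq:flow}, their $\nu$-means are $m_{t,x}>0$. For $\varepsilon>0$, let $\mathcal{E}$ be the event that
\begin{equation}\label{eq:event}
e^{-\varepsilon}m_{t,x}\le\int g_{t,x}\,d\mu_0'\le e^{\varepsilon}m_{t,x}\qquad\text{for all }t\le\tau\text{ and }x\in\mathcal{X}\,.
\end{equation}
The integral is the ratio of $k^{-1}\sum_jw_jg_{t,x}(\vartheta^j)$ to $k^{-1}\sum_jw_j$. Both are averages of independent, identically distributed variables with a finite exponential moment. By the Chernoff bound, $\mathcal{E}$ fails with probability at most $Ke^{-\kappa k}$, where $K$ and $\kappa$ depend on $\varepsilon$ and $\tau$ but not on $k$.

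We compare the two runs on $\mathcal{E}$. For non-negative quantities, write $y'\approx y$ if $e^{-M\varepsilon}y\le y'\le e^{M\varepsilon}y$, with $M$ depending only on $\tau$ and $\mathcal{G}$. Up to a change of $M$, this relation is preserved by sums, integrals, products and quotients. We claim that, for $t\le\tau$,
\[
\sigma'_t\approx\sigma_t\,,\qquad\vartheta'_t\approx\vartheta_t\,,\qquad G'_t\approx G_t\,,
\]
entrywise and uniformly in the common proper starting slice $\vartheta_0$. This is trivial for $t=0$. If it holds at time $t$, then Eqs.~\eqref{eq:flow} and~\eqref{eq:event} give
\[
m'_{t,x}=\int f_x(\vartheta'_t)\,G'_t\,d\mu'_0\approx\int g_{t,x}\,d\mu_0'\approx m_{t,x}\,.
\]
Eqs.~\eqref{eq:L}--\eqref{eq:em} involve no subtraction. Hence $q_t'\approx q_t$ and $W'_t\approx W_t$, and the claim holds at time $t+1$. In particular, $|L'_t-L_t|\le M\varepsilon$ for $t\le\tau$. Fix $\varepsilon$ with $M\varepsilon\le\delta/2$. Then $L'_\tau>L^*-\delta$ on $\mathcal{E}$.

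For $t\ge\tau$, the point of $\Lambda$ nearest to $L'_t$ is therefore $L^*$. Props.~\ref{prop:step} and~\ref{prop:loj} show that $d_t:=L^*-L'_t$ satisfies $d_t-d_{t+1}\ge\kappa'd_t^\gamma$, with $\kappa'>0$ independent of $k$ and of the draw. As long as $d_{t+1}>0$, convexity gives $d_{t+1}^{1-\gamma}-d_t^{1-\gamma}\ge(\gamma-1)\kappa'$. Thus
\[
d_t\le\big((\gamma-1)\,\kappa'\,(t-\tau)\big)^{-1/(\gamma-1)}\qquad\text{for }t>\tau\,,
\]
while $d_t\le L^*-L_0+\delta/2$ for all $t$. This proves the bound with $\alpha:=1/(\gamma-1)>1$. The last statement holds because compatibility implies $l^*=\lambda^*$.
\end{proof}

In a latent class model, one class for each record reproduces the relative frequencies. Thm.~\ref{th:main} then says that, with high probability, EM converges to $\lambda^*=\sum_{\bm{z}}n(\bm{z})\log p_{\bm{z}}$, whatever the dataset.

The constants of Thm.~\ref{th:main} depend on the data. For consistent estimation, however, the number of states need not grow with the sample size.

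\begin{corollary}\label{cor:cons}
In the setting of Thm.~\ref{th:main}, let $\mathcal{D}$ consist of the first $N$ terms of a sequence of independent draws from a PMF $P_0(\bm{Z})$ generated by some BN over $\mathcal{G}$. There are $K,\kappa>0$, independent of $k$ and $N$, such that for all initial points outside a set of probability at most $Ke^{-\kappa k}$,
\[
\lim_{N\to\infty}\,\limsup_{t\to\infty}\,\|P_{\theta_t}(\bm{Z})-P_0(\bm{Z})\|_1=0\qquad\text{almost surely}\,.
\]
\end{corollary}
\begin{proof}
The proofs above only use that $p$ is a PMF with support $\mathcal{S}$. Apply them to $p:=P_0$, and take an initial point for which $\mathcal{E}$ holds in every c-component with roots. Almost surely, the relative frequencies $p^N$ eventually have support $\mathcal{S}$ and converge to $p$. A superscript $N$ marks quantities computed with $p^N$.

Consider one such c-component. The value reached after $\tau$ iterations is continuous in the frequencies, so for large $N$ the run on the sample has $L^N_\tau>L^*-\delta$. By Prop.~\ref{prop:step}(ii), its residual tends to zero. Select an iterate after time $\tau$ with $R^N\le1/N$. At these iterates, $q$ is bounded away from zero uniformly in $N$. The residual is a quadratic polynomial in the ratios $p_{\bm{z}}/q_{\bm{z}}$ with bounded coefficients. Evaluating the selected iterates with $p$ in place of $p^N$, we thus have $R\to0$ and $\liminf L\ge L^*-\delta$. Prop.~\ref{prop:loj} forces $L\to L^*$. It follows that $\lim_tL^N_t\ge L^*-o(1)$.

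The same bound is immediate for c-components without roots. The values $L^*$ add up to $\sum_{\bm{z}}p_{\bm{z}}\log p_{\bm{z}}$, because $p$ is generated by a BN over $\mathcal{G}$. Hence $\lim_t\KL(p^N\|P_{\theta_t}(\bm{Z}))$ tends to zero as $N\to\infty$, and Pinsker's inequality completes the proof.
\end{proof}

\section{Limits of Widening}\label{sec:lim}
The first example shows that the exponential order in Thm.~\ref{th:main} is optimal. In particular, no finite number of states guarantees almost sure success.

\begin{proposition}\label{prop:lower}
Consider the graph $Z_1\leftarrow Y\to Z_2$, with $\Omega_{Z_1}=\Omega_{Z_2}=\{0,1,2\}$, and the dataset $\{(0,0),(1,1),(2,2)\}$. There is $K$ such that, for every $k=|\Omega_Y|\ge3$, EM with the uniform initialisation fails to converge to the global maximum with probability at least $e^{-Kk}$.
\end{proposition}
\begin{proof}
Index the records by $a\in\{0,1,2\}$. As $q_0+q_1+q_2\le1$, convergence to the global maximum requires $q_a\to1/3$ for each $a$. Let $r_j:=(f_1(\vartheta^j)+f_2(\vartheta^j))/f_0(\vartheta^j)$. Consider the event that, at the start, $\pi_1\ge1/2$, all the entries of $\vartheta^1$ are at least $1/4$, and $r_j\le2^{-31}$ for all $j\ge2$. These conditions are independent and the first has probability $2^{1-k}$. The event therefore has probability at least $e^{-Kk}$.

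On this event, $q_0q_1q_2\ge2^{-15}$ at the start, and hence at all times. So $W_a/W_0=q_0/q_a\le2^{15}$. After a step, both columns of a slice equal $(W_af_a/\Phi)_a$, which gives $r_j^+\le2^{30}r_j^2$. Thus $r_j\to0$ for $j\ge2$. By the Cauchy--Schwarz inequality,
\[
\sqrt{q_1}+\sqrt{q_2}\le\sqrt{f_1(\vartheta^1)}+\sqrt{f_2(\vartheta^1)}+o(1)\le1+o(1)\,,
\]
whereas success would make the left-hand side tend to $2/\sqrt3>1$.
\end{proof}

The second example shows that the assumption on hubs cannot be dropped, even if all the roots are widened and the data are compatible. Its graph, in Fig.~\ref{fig:two}, adds one leaf to a graph on three manifest variables considered by Evans \cite{evans}.

\begin{figure}[htp]
\centering
\begin{tikzpicture}[>=stealth,man/.style={circle,fill,inner sep=2pt},lat/.style={circle,fill=black!40,inner sep=2pt}]
\node[man,label=below:{$Z_4$}] (z4) at (-2,0) {};
\node[man,label=below:{$Z_1$}] (z1) at (0,0) {};
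\node[man,label=below:{$Z_2$}] (z2) at (2,0) {};
\node[man,label=below:{$Z_3$}] (z3) at (4,0) {};
\node[lat,label=above:{$U$}] (u) at (0,1.1) {};
\node[lat,label=above:{$V$}] (v) at (4,1.1) {};
\draw[->] (u)--(z4); \draw[->] (u)--(z1); \draw[->] (u)--(z2);
\draw[->] (v)--(z2); \draw[->] (v)--(z3);
\draw[->] (z2)--(z1); \draw[->] (z2)--(z3);
\end{tikzpicture}
\caption{A c-component without a hub. The manifest variables take the values $\pm1$.}\label{fig:two}
\end{figure}

\begin{proposition}\label{prop:two}
In Fig.~\ref{fig:two}, let both roots have $k$ states and start from uniform PMFs. Draw independently the pair $(P(Z_1|Z_2,u),P(Z_4|u))$ for each $u$, the table $P(Z_3|Z_2,v)$ for each $v$, and the column $P(Z_2|u,v)$ for each $(u,v)$. There are three laws with positive densities for these draws, a dataset compatible with a BN having $k=2$, and a constant $\delta'>0$, such that $\sup_tl(\theta_t)\le\lambda^*-N\delta'$ with probability tending to one as $k\to\infty$.
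\end{proposition}
\begin{proof}
Let $p^\varepsilon(\bm{z}):=(1+\varepsilon z_1z_4)/8$ if $z_1=z_3$, and $p^\varepsilon(\bm{z}):=0$ otherwise. This PMF is generated by fair signs $U,V$, with $Z_2=UV$, $Z_1=U$, $Z_3=Z_2V$ and $P(Z_4=U|U)=(1+\varepsilon)/2$. For a rational $\varepsilon\in(0,1)$, to be fixed below, take a dataset with relative frequencies $p^\varepsilon$. It is compatible with this BN, and $\lambda^*-l(\theta)=N\,\KL(p^\varepsilon\|P_\theta(\bm{Z}))$. Define
\[
S(\theta):=\sum_uP(u)\,E[Z_1|Z_2=1,u]\,E[Z_1|Z_2=-1,u]\,,
\]
where the expectations are those of the columns of the CPT of $Z_1$.

Suppose that $P_\theta(Z_1,Z_2,Z_3)$ equals the marginal $\bar p$ of $p^\varepsilon$, which is uniform on $\{z_1=z_3\}$. As in the transformation of \cite{za}, draw in advance the responses $A=(A_+,A_-)$ of $Z_1$ to the two values of $Z_2$, independently given $U$. Draw likewise the responses $B=(B_+,B_-)$ of $Z_3$. Then $A$ and $B$ are independent, and $S=E[A_+A_-]$. Since $Z_1=Z_3$, the supports of $A$ and $-B$ are disjoint subsets of $\{\pm1\}^2$. Each of the four responses takes both values, so each support consists of two opposite points. Hence $S=\pm1$. If $S=-1$, then $B_+=B_-$, and $Z_1=Z_3=B_+$ is independent of $Z_4$.

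The pair $(P_\theta(\bm{Z}),S(\theta))$ is affine in $P(U)$ and in $P(V)$. Applying Carath\'eodory's theorem to each root in turn, as in \cite{rgw}, shows that every such pair can be obtained with at most $18$ states per root. These pairs therefore form a compact set. By the previous paragraph and lower semicontinuity, there are $\delta>0$, independent of $\varepsilon$, and $\delta'=\delta'(\varepsilon)>0$ such that, for all cardinalities,
\begin{align}
S(\theta)=0&\implies\KL(p^\varepsilon\|P_\theta(\bm{Z}))\ge\KL(\bar p\,\|P_\theta(Z_1,Z_2,Z_3))\ge\delta\,,\label{eq:barrier}\\
S(\theta)\le0&\implies\KL(p^\varepsilon\|P_\theta(\bm{Z}))\ge\delta'\,.\label{eq:loss}
\end{align}
Fix $\varepsilon$ so that $\KL(p^\varepsilon\|p^0)<\delta$.

The function maximised in the M-step is concave. By the usual EM inequality, $l\ge l(\theta_t)$ on the whole segment from $\theta_t$ to $\theta_{t+1}$. Thus, if $S(\theta_1)<0$ and $\KL(p^\varepsilon\|P_{\theta_1}(\bm{Z}))<\delta$, Eq.~\eqref{eq:barrier} keeps $S$ negative forever, and Eq.~\eqref{eq:loss} gives the claim. It remains to bring $(P_{\theta_1}(\bm{Z}),S(\theta_1))$ close to $(p^0,-1)$.

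Give each state $u$ and $v$ an independent fair sign, $a_u$ and $b_v$ respectively. Call \emph{ideal} the tables in which $Z_1=Z_2a_u$, $Z_3=b_v$, and $Z_2$ and $Z_4$ are uniform. One EM step from these tables makes $a_U$ and $b_V$ fair, sets $Z_2=a_ub_v$, and leaves the other CPTs unchanged. It therefore yields exactly $(p^0,-1)$, provided that both signs occur for each root. Now draw each of the three objects as follows: with probability $1-\eta$, uniformly within distance $\eta$ of its ideal value; otherwise, uniformly from all its possible values. These laws have positive densities.

With probability tending to one, the signs are balanced up to a fraction $\eta$, and the columns of each CPT are at average $\ell_1$ distance $O(\eta)$ from the ideal ones. We use two elementary facts. First, the $\ell_1$ distance between the joint PMFs of two BNs is at most the sum, over the CPTs, of the expected distance between their columns under either BN. Second, the expected distance between corresponding conditionals of two PMFs is at most twice the distance between the PMFs.

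In the ideal BN each record has probability $1/16+O(\eta)$. Moreover, the joint states of each parent set are uniform up to a factor $1+O(\eta)$ under the ideal BN, under its expected frequencies, and under its update. By the first fact, the actual expected frequencies are within $O(\eta)$ of the ideal ones. By the second, the updated columns of each CPT, including those of the roots, are at average distance $O(\eta)$ from the ideal ones. The first fact and the definition of $S$ then show that $(P_{\theta_1}(\bm{Z}),S(\theta_1))$ is within $O(\eta)$ of $(p^0,-1)$. The implied constants do not depend on $k$, so a small fixed $\eta$ suffices.
\end{proof}

\section{Conclusions}\label{sec:conc}
When each c-component has a hub, giving the hubs enough states makes randomly initialised EM converge to the global maximum with high probability, on any given dataset. On compatible data, the test of \cite{za} is then passed in the limit. Our constants come from compactness and from the \L{}ojasiewicz inequality, so we obtain no explicit bound on the number of states required. Finding one is the main remaining problem. It is also open which graphs without hubs enjoy the same guarantee, and whether the failure in Prop.~\ref{prop:two} can occur when all the columns are drawn uniformly.

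\end{document}
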